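# The Worst Kernel with a Given Spectrum: Binomial Comparison Inequalities for Gram Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fix the eigenvalues of a kernel integral operator and a bound on the kernel. We ask which kernel makes the spectrum of the Gram matrix spread the most. Our main result is that, for every test function with nonnegative fourth derivative, it is the Dirac kernel, whose Gram eigenvalues are multinomial counts. The comparison is exact for flat spectra. For arbitrary spectra, in any dimension and at any sample size $n$, it holds up to a discretization term, of order $n^{-4}$ per eigenvalue for smooth functions of the normalized spectrum. The condition on the fourth derivative is necessary.

As a consequence, the Chernoff bounds in matrix concentration inequalities can be replaced by actual binomial tails. This gives deviation bounds for single eigenvalues of every rank, and a form of the Ahlswede–Winter inequality that is optimal within a factor $7.1$ for all values of its parameters. We also show that the Good–Turing formula bounds the true reconstruction error of smoothed kernel-PCA, with equality for the Dirac kernel.

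The comparison theorems apply to general sums of i.i.d. positive contractions on a Hilbert space.

## 1 Introduction

The statistical analysis of kernel-PCA rests on comparing the eigenvalues $s_j$ of the Gram matrix $(k(X_i,X_{i'}))_{i,i'\le n}$ with the numbers $n\lambda_j$, where the $\lambda_j$ are the eigenvalues of the kernel operator. Shawe-Taylor et al. (2005) and Blanchard, Bousquet and Zwald (2007) did this for partial sums, assuming only that the kernel is bounded. The latter authors observed that their bounds behave incorrectly when $n$ is fixed and the number of components varies. They also asked for relative bounds on single eigenvalues.

Behind these questions lies an extremal problem: *if only $(\lambda_j)$ and the bound $k(x,x)\le1$ are known, how bad can the Gram spectrum be?*

There is one kernel for which everything can be computed. Let $X=j$ with probability $\lambda_j$, let $X=0$ with the remaining probability, and put $k(x,y)=\mathbf 1\{x=y\ne0\}$. The nonzero Gram eigenvalues of this *Dirac kernel* are the nonzero counts $B_j\sim\mathrm{Bin}(n,\lambda_j)$. We study the inequality

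$$\mathbb E\sum_j f(s_j)\ \le\ \sum_j\mathbb E f(B_j),\qquad f(0)=0. \tag{1}$$

In dimension one, (1) holds for all convex $f$ by the argument of Hoeffding (1963). Such comparisons with non-exponential $f$ lead to the sharp scalar tail bounds of Eaton (1974), Pinelis (1998) and Bentkus (2004). For matrices, (1) is known for $f(x)=e^{\theta x}-1$, and this is the basis of the matrix Chernoff inequality (Tropp, 2012). It fails for general convex $f$, because eigenvalues repel each other. Our contributions are as follows.

- **The right class of functions is $f''''\ge0$.** For kernels with unit diagonal we prove (1) on this class, exactly for flat spectra and up to a discretization term for all spectra (Theorems 3.1 and 3.2). For other bounded kernels the same holds if $f$ is also convex. The condition on $f''''$ is necessary (Proposition 3.4).
- **A version without remainder.** For $f(x)=(x-t)_+^3$ with $t\ge3$, inequality (1) holds for all spectra once each count is increased by two (Theorem 3.3).
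- **Applications.** We bound the tails of single eigenvalues by binomial tails (Theorem 4.1), and the true reconstruction error by the Good–Turing formula (Theorem 4.2).

We have not been able to remove the discretization term for general spectra. Section 5 returns to this point.

Section 2 sets up the framework and proves the trace inequalities we need. Section 3 contains the comparison theorems and Section 4 their applications. Earlier work is discussed in Section 5. The longer proofs are in the appendices.

## 2 Preliminaries

### 2.1 Framework and assumptions

Let $\mathcal H$ be a separable Hilbert space. We use two assumptions.

**(A)** *$A_1,A_2,\dots$ are i.i.d. self-adjoint operators on $\mathcal H$ with $0\le A_i\le I$ and $\mathbb E\operatorname{tr}A_1<\infty$.*

**(P)** *The $A_i$ are orthogonal projectors.*

Put $C=\mathbb EA_1$ and $S_N=A_1+\dots+A_N$. The eigenvalues of $C$ are $\lambda_1\ge\lambda_2\ge\cdots$, and those of $S_n$ are $s_1\ge s_2\ge\cdots$. We write $V_h$ for the span of the first $h$ eigenvectors of $C$.

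**The kernel case.** Let $k$ be a measurable positive definite kernel with separable reproducing kernel Hilbert space $\mathcal H$, and let $\varphi_x=k(x,\cdot)$. A bounded kernel can be rescaled so that $k(x,x)\le1$. For an i.i.d. sample, the operators $A_i=\varphi_{X_i}\otimes\varphi_{X_i}^*$ then satisfy (A). They satisfy (P) if $k(x,x)=1$, as for the Gaussian kernel. The nonzero $\lambda_j$ are the nonzero eigenvalues of the kernel operator, and the nonzero $s_j$ are those of the unnormalized Gram matrix (Blanchard et al., 2007).

**Notation.** Throughout, $B_j\sim\mathrm{Bin}(n,\lambda_j)$, $(N)_3=N(N-1)(N-2)$, and

$$D_N=\sum_j\min(1,N\lambda_j).$$

Thus $D_n$ is at most the rank of $C$, and at most $n$ in the kernel case. The letter $c$ denotes universal constants. We write $g[x,y]=(g(x)-g(y))/(x-y)$, with $g[x,x]=g'(x)$.

**Test functions.** Let $\mathcal F$ be the set of $f\in C^2(\mathbb R)$ such that $f''$ is convex. Equivalently, $f''''$ is a nonnegative measure. This class contains the exponentials, all cubic polynomials, and $(x-t)_+^r$ and $|x-t|^r$ for real $r\ge3$. Let $\mathcal F_0=\{f\in\mathcal F:f(0)=0\}$. Both sides of (1) are finite for $f\in\mathcal F_0$.

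For convex functions, (P) is no restriction.

**Lemma 2.1.** *Under (A), let $U_i$ be independent uniform variables on $[0,1]$, independent of the $A_i$. Let $\Pi_i$ be the spectral projector of $A_i$ on $(U_i,1]$. Then $\mathbb E[\Pi_i\mid A_i]=A_i$, and for convex $f\in\mathcal F_0$,*

$$\mathbb E\operatorname{tr}f(S_n)\le\mathbb E\operatorname{tr}f(\Pi_1+\dots+\Pi_n).$$

*Proof.* The first claim is the identity $a=\int_0^1\mathbf 1\{a>u\}\,du$. Condition on the $A_i$, put $S'=\sum_i\Pi_i$, and let $(v_j)$ be an orthonormal eigenbasis of $S_n$. Two applications of Jensen's inequality give

$$f(\langle v_j,S_nv_j\rangle)\le\mathbb Ef(\langle v_j,S'v_j\rangle)\le\mathbb E\langle v_j,f(S')v_j\rangle .$$

Sum over $j$. □

### 2.2 A Golden–Thompson inequality beyond the exponential

In the next two lemmas, $H$ is a self-adjoint matrix and $\Pi$ an orthogonal projector.

**Lemma 2.2.** *If $g$ is $C^1$ and $g'$ is convex, then $u\mapsto\operatorname{tr}[\Pi\,g(H+u\Pi-uI)]$ is nonincreasing.*

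*Proof.* Work in an eigenbasis of $H+u\Pi-uI$, with eigenvalues $x_j$. The derivative of the matrix function $g$ in a direction $E$ has entries $g[x_j,x_l]E_{jl}$ (Bhatia, 1997, Theorem V.3.3). Since $\Pi_{jj}=\sum_l|\Pi_{jl}|^2$, the derivative in $u$ equals

$$\sum_{j,l}|\Pi_{jl}|^2\Big(g[x_j,x_l]-\frac{g'(x_j)+g'(x_l)}2\Big).$$

Now $g[x,y]$ is the average of $g'$ between $x$ and $y$. By convexity it is at most the mean of the two endpoint values. □

**Lemma 2.3.** *For $f\in\mathcal F$ and either choice of sign,*

$$\operatorname{tr}f(H\pm\Pi)\le\operatorname{tr}f(H)+\operatorname{tr}\big[\Pi\,(f(H\pm I)-f(H))\big]. \tag{2}$$

*Proof.* For $u\ge0$, Lemma 2.2 with $g=f'(\cdot+u)$ gives $\operatorname{tr}[\Pi f'(H+u\Pi)]\le\operatorname{tr}[\Pi f'(H+uI)]$. The left side is the derivative of $\operatorname{tr}f(H+u\Pi)$. Integrating over $[0,1]$ proves the case of the plus sign. For the minus sign, apply this case to $f(-\,\cdot)$ and $-H$. □

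For $f=\exp$, (2) is the Golden–Thompson inequality $\operatorname{tr}e^{H\pm\Pi}\le\operatorname{tr}(e^He^{\pm\Pi})$.

### 2.3 Deleting one observation

Define

$$T_Nf(x)=\Big(1-\frac xN\Big)f(x)+\frac xN\,f(x-1).$$

Deleting one of $N$ Bernoulli trials at random shows that, for any $f$,

$$\mathbb Ef(\mathrm{Bin}(N-1,\lambda))=\mathbb E\,T_Nf(\mathrm{Bin}(N,\lambda)). \tag{3}$$

For operators, this identity becomes an inequality.

**Lemma 2.4.** *Under (A) and (P), for $f\in\mathcal F_0$,*

$$\mathbb E\operatorname{tr}f(S_{N-1})\le\mathbb E\operatorname{tr}(T_Nf)(S_N). \tag{4}$$

*Proof.* The range of $S_N$ is finite-dimensional and contains the ranges of $A_1,\dots,A_N$. On this space, (2) gives

$$\operatorname{tr}f(S_N-A_i)\le\operatorname{tr}f(S_N)+\operatorname{tr}[A_i(f(S_N-I)-f(S_N))].$$

The average over $i\le N$ of the right side is $\operatorname{tr}(T_Nf)(S_N)$. Each $S_N-A_i$ has the law of $S_{N-1}$. □

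## 3 Comparison Theorems for the Eigenvalues of Gram Matrices

### 3.1 Flat Spectrum

When the mean is a multiple of the identity, the comparison is exact and does not need independence.

**Theorem 3.1.** *Let $A_1,\dots,A_n$ be random $m\times m$ matrices with $0\le A_i\le I$. Let $p\in[0,1]$ and $f\in\mathcal F$. Suppose that the $A_i$ are projectors or that $f$ is convex. If $\mathbb E[A_i\mid A_1,\dots,A_{i-1}]=pI$ for all $i$, then*

$$\mathbb E\operatorname{tr}f(A_1+\dots+A_n)\le m\,\mathbb Ef(\mathrm{Bin}(n,p)).$$

*If $f$ is also nondecreasing, it suffices that the conditional means be at most $pI$.*

*Proof.* Put $f_n=f$ and $f_{i-1}(x)=(1-p)f_i(x)+pf_i(x+1)$. Each $f_i$ inherits the properties of $f$. For convex $f_i$, inequality (2) extends from projectors to any $0\le A\le I$. Indeed, $A$ is an average of projectors, the left side of (2) is convex in $\Pi$, and the right side is affine. Hence

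$$\mathbb E[\operatorname{tr}f_i(S_i)\mid A_1,\dots,A_{i-1}]\le\operatorname{tr}f_{i-1}(S_{i-1}).$$

Iterate, and note that $f_0(0)=\mathbb Ef(\mathrm{Bin}(n,p))$. □

In particular, (1) holds on $\mathcal F_0$ for every kernel with unit diagonal whose nonzero eigenvalues are equal.

### 3.2 Arbitrary Spectrum

For general $C$ the preceding proof breaks down, because adding an observation produces the mixed term $\operatorname{tr}[C(f(S+I)-f(S))]$. We use (4) instead, which does not involve $C$. We regard the sample as a subsample of larger and larger samples, and $C$ enters only at the end, through the law of large numbers.

The difficulty is that $T_N$ does not preserve $\mathcal F_0$. The two theorems below deal with this in different ways.

#### 3.2.1 General test functions

For $f\in\mathcal F_0$, let

$$\omega(f)=\max_{l=0,\dots,n-1}f''''\big([l,l+1)\big).$$

**Theorem 3.2.** *Assume (A) and let $f\in\mathcal F_0$. Suppose that (P) holds or that $f$ is convex. Then, for all $n\ge1$,*

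$$\mathbb E\sum_jf(s_j)\le\sum_j\mathbb Ef(B_j)+c\,\omega(f)\,D_n ,$$

*where $c$ is a universal constant.*

The proof is in Appendix A.1.

**Comments.** The Dirac kernel attains the first term on the right. The theorem therefore determines the supremum over all kernels with a given spectrum, to within the last term.

If $f(x)=F(x/n)$ with $F$ smooth, the last term is at most $c\|F''''\|_\infty D_nn^{-4}$, whereas the bias of $\sum_jF(s_j/n)$ is in general of order $1/n$. If $f(x)=(x-t)_+^3$, the last term is at most $cD_n$ for every $t$. By comparison, for large $t\le n/2$, each eigenvalue with $n\lambda_j$ within $\sqrt t$ of $t$ contributes order $t^{3/2}$ to the main term.

#### 3.2.2 The tails of the spectrum

An additive remainder is unsuitable for rare events. It can be traded for a shift of two observations.

**Theorem 3.3.** *Under (A), for every real $t\ge3$,*

$$\mathbb E\sum_j(s_j-t)_+^3\le\sum_j\mathbb E(B_j+2-t)_+^3. \tag{5}$$

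*For every real $t\le n-3$ and every finite $h\le\dim\mathcal H$,*

$$\mathbb E\sum_{j\le h}(t-s_j)_+^3\le\sum_{j\le h}\mathbb E(t+2-B_j)_+^3. \tag{6}$$

*Proof.* **Step 1: reductions.** The $A_i$ vanish almost surely on $\ker C$, so the compressions of $S_n$ to $V_h$ converge to $S_n$ in norm. By Fatou's lemma it suffices to prove (5) in finite dimension. By Lemma 2.1 we may then assume (P). We may also assume $t\le n$.

**Step 2: one deletion.** For an integer $l\ge3$ and $y=x-l$, put

$$f_l(x)=y_+^3,\qquad g_l(x)=(y+1)(y+2)(y+3)\,\mathbf 1\{y\ge0\}.$$

We use $g_l$ only at integers. We have

$$(y+3)(f_l-f_{l+1})\ge3f_l\ \text{ on }\mathbb R,\qquad (y+3)(g_l-g_{l+1})=3g_l\ \text{ on }\mathbb Z.$$

The first relation is clear for $y\le1$. For $y\ge1$, its two sides differ by $6y^2-8y+3>0$. The second holds because $g_l-g_{l+1}=3(y+1)(y+2)$ for integers $y\ge0$. Writing $x=(y+3)+(l-3)$, we obtain

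$$T_Nf_l\le\frac{N-l}N f_l+\frac{l-3}N f_{l+1},\qquad T_Ng_l=\frac{N-l}N g_l+\frac{l-3}N g_{l+1}. \tag{7}$$

For $3\le l\le N$ the coefficients are nonnegative, with sum $1-3/N$.

**Step 3: iteration.** Let $t$ be an integer. Let $(Z_N)_{N\ge n}$ be a Markov chain, independent of everything else, with $Z_n=t$. At step $N$ it increases by one with probability $(Z_{N-1}-3)/(N-3)$, and otherwise it stays put. Then $3\le Z_N\le N$. By (3), (4) and (7), for all $L\ge n$,

$$\mathbb E\operatorname{tr}f_t(S_n)\le\frac{(n)_3}{(L)_3}\,\mathbb E\operatorname{tr}f_{Z_L}(S_L),\qquad
\mathbb Eg_t(B_j)=\frac{(n)_3}{(L)_3}\,\mathbb Eg_{Z_L}(\mathrm{Bin}(L,\lambda_j)).$$

By the law of large numbers, both $L^{-3}\mathbb E\operatorname{tr}f_l(S_L)$ and $L^{-3}\sum_j\mathbb Eg_l(\mathrm{Bin}(L,\lambda_j))$ equal $\sum_j(\lambda_j-l/L)_+^3+o(1)$, uniformly in $3\le l\le L$. Letting $L\to\infty$ gives

$$\mathbb E\operatorname{tr}f_t(S_n)\le\sum_j\mathbb Eg_t(B_j). \tag{8}$$

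**Step 4: real thresholds.** Write $t=l+\alpha$ with $l$ an integer and $0\le\alpha<1$. By convexity in $t$, we have $(x-t)_+^3\le(1-\alpha)f_l(x)+\alpha f_{l+1}(x)$. For an integer $b\ge l$, put $w=b+2-t\ge1$. Then

$$(1-\alpha)g_l(b)+\alpha g_{l+1}(b)=w^3-w+\alpha(1-\alpha)(3w+2\alpha-1)\le w^3.$$

For $b<l$ the left side vanishes. So (8) implies (5).

**Step 5: the lower tail.** On $V_h$, let $A_i'$ be the identity minus the compression of $A_i$. Its mean has eigenvalues $1-\lambda_j$, $j\le h$. Compression does not increase the $j$-th largest eigenvalue. Hence (5), applied to the $A_i'$ at threshold $n-t$, gives (6). □

**Remark.** Integrating (5) over thresholds gives the same inequality with any real exponent $r\ge3$.

### 3.3 Optimality

**Proposition 3.4.** *(i) Let $F\in C^2[0,1]$ with $F(0)=0$, and suppose that $F''$ is not convex on $(0,1/2)$. There is a kernel of rank three with unit diagonal such that*

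$$\lim_{n\to\infty}n\Big(\mathbb E\sum_jF(s_j/n)-\sum_j\mathbb EF(B_j/n)\Big)>0.$$

*(ii) Inequality (5) is false for every exponent $r\in[1,3)$, even if the shift $2$ is replaced by an arbitrary constant.*

The proof is in Appendix A.2. Part (ii) with $r=1$ concerns $\sum_j(s_j-t)_+$, the Legendre transform of the partial sums. For this statistic the Dirac kernel is not the worst case.

The comparison also measures how far a given kernel is from the worst case.

**Corollary 3.5.** *Let $k(x,x)=1$, let $X'$ be an independent copy of $X$, and put*

$$\Delta=n(n-1)\,\mathbb E\big[k^2(X,X')-k^4(X,X')\big]+2(n)_3\big(\operatorname{tr}C^3-\mathbb E\langle\varphi_X,C\varphi_X\rangle^2\big).$$

*Then, with the supremum over $f\in C^4(\mathbb R)$ such that $f(0)=0$ and $|f''''|\le1$,*

$$\frac\Delta{24}\le\sup_f\Big|\sum_j\mathbb Ef(B_j)-\mathbb E\sum_jf(s_j)\Big|\le\frac\Delta{24}+cD_n .$$

*For a flat spectrum the supremum equals $\Delta/24$.*

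*Proof.* Expand $\mathbb E\operatorname{tr}S_n^4$. A product with $q$ distinct indices contributes $\operatorname{tr}C^q$, as it does for the Dirac kernel, except for three patterns. The pattern $(1,2,1,2)$ gives $\mathbb Ek^4(X,X')$. The patterns $(1,2,1,3)$ and $(2,1,3,1)$ each give $\mathbb E\langle\varphi_X,C\varphi_X\rangle^2$. So $f=x^4/24$ gives the lower bound. For the upper bound, apply Theorem 3.2, or Theorem 3.1 in the flat case, to $x^4/24\pm f$. □

## 4 Application to Kernel-PCA

### 4.1 Single Eigenvalues

Let $c_0=2e^3/9<4.47$, and let $r_h=\sum_{j>h}\lambda_j/\lambda_{h+1}$ when $\lambda_{h+1}>0$.

**Theorem 4.1.** *Let $b$ be an integer.*

*(i) If $A_1,\dots,A_n$ are random $m\times m$ matrices with $0\le A_i\le I$ and $\mathbb E[A_i\mid A_1,\dots,A_{i-1}]\le pI$, then*

$$\mathbb P(s_1\ge b)\le c_0\,m\,\mathbb P(\mathrm{Bin}(n,p)\ge b).$$

*(ii) Under (A), if $h\ge0$, $\ell\ge1$, $\lambda_{h+1}>0$ and $b\ge n\lambda_{h+1}+4$, then*

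$$\mathbb P(s_{h+\ell}\ge b+2)\le c_0\,\frac{r_h}\ell\,\mathbb P(\mathrm{Bin}(n,\lambda_{h+1})\ge b).$$

*(iii) Under (A), if $1\le\ell\le h$ and $b\le n\lambda_h-4$, then*

$$\mathbb P(s_{h+1-\ell}\le b-2)\le c_0\,\frac h\ell\,\mathbb P(\mathrm{Bin}(n,\lambda_h)\le b).$$

The proof is in Appendix B.

**Comments.** With $\ell=1$, parts (ii) and (iii) control $s_d$ by the tails of $\mathrm{Bin}(n,\lambda_d)$. These are relative bounds. They hold at every rank, and need no eigengap and no assumption on the eigenfunctions.

Part (i) is optimal within a factor $7.1$ for all $m,n,p,b$, once truncated at one. To see this, let $G(b)=\mathbb P(\mathrm{Bin}(n,p)\ge b)$. For diagonal matrices with independent Bernoulli entries,

$$\mathbb P(s_1\ge b)=1-(1-G(b))^m\ge(1-e^{-1})\min(1,mG(b)).$$

Similarly, take the Dirac kernel with $r$ eigenvalues equal to $p$. The multinomial inequality of Mallows (1968) gives $\mathbb P(s_1\ge b+2)\ge1-(1-G(b+2))^r$. If $p\le1/4$ and $np+4\le b\le2np$, the ratios of successive binomial probabilities at $b$ and $b+1$ are at least $7/40$, so $G(b)\le40\,G(b+2)$. In this range, (ii) for $s_1$ is optimal up to a universal factor.

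The Laplace transform method gives the Chernoff bound in place of $G(b)$. In the same range this is larger by a factor of order $1+(b-np)/\sqrt{np}$, which is unbounded.

### 4.2 Reconstruction Error

Suppose that a new point is reconstructed as $w(S_n)\varphi_X$ for some spectral filter $w$. Its squared error is $\langle\varphi_X,\psi(S_n)\varphi_X\rangle$, where $\psi=(1-w)^2$. Ordinary kernel-PCA projects on the span $\widehat V_d$ of the first $d$ eigenvectors of $S_n$. Its true reconstruction error is

$$R(\widehat V_d)=\mathbb E_X\|\varphi_X-\Pi_{\widehat V_d}\varphi_X\|^2 .$$

Let $s_j^+$ denote the eigenvalues of $S_{n+1}$.

**Theorem 4.2.** *Let $k(x,x)\le1$. If $\psi\in C^1[-1,\infty)$ is nonincreasing and $\psi'$ is concave, then*

$$\mathbb E\langle\varphi_X,\psi(S_n)\varphi_X\rangle\le\frac1{n+1}\,\mathbb E\sum_js_j^+\,\psi(s_j^+-1), \tag{9}$$

*with equality for the Dirac kernel. Moreover, for every $d\ge1$,*

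$$\mathbb ER(\widehat V_d)\le\frac4{n+1}\,\mathbb E\sum_js_j^+\,\mathbf 1\{s_j^+<2s_{d+1}^++2\}. \tag{10}$$

*Proof.* Put $S=S_{n+1}$ and $\varphi_i=\varphi_{X_i}$, and work in the span of the $\varphi_i$. Apply Lemma 2.2 with $g=-\psi$, $H=S-A_i$ and $\Pi$ the projector on $\varphi_i$, between $u=0$ and $u=\|\varphi_i\|^2$. As $\psi$ is nonincreasing,

$$\langle\varphi_i,\psi(S-A_i)\varphi_i\rangle\le\langle\varphi_i,\psi(S-\|\varphi_i\|^2I)\varphi_i\rangle\le\langle\varphi_i,\psi(S-I)\varphi_i\rangle .$$

Summing over $i$ gives the deterministic inequality

$$\sum_{i\le n+1}\langle\varphi_i,\psi(S-A_i)\varphi_i\rangle\le\sum_js_j^+\psi(s_j^+-1). \tag{11}$$

Exchangeability yields (9). For the Dirac kernel each nonzero $\varphi_i$ is a unit eigenvector of $S$, so equality holds.

For (10), let $\sigma=s_{d+1}^+$. Since (11) is deterministic, we may take $\psi(x)=(2\sigma+1-x)_+^2/(\sigma+1)^2$. This function is at least $1$ on $[0,\sigma]$, which contains all eigenvalues of $S-A_i$ after the $d$-th. So the $i$-th term on the left of (11) dominates the error at $X_i$ of kernel-PCA trained on the other $n$ points. Finally, $\psi(x-1)\le4\cdot\mathbf 1\{x<2\sigma+2\}$ for $x\ge0$. □

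**Comments.** For the Dirac kernel, (9) is the identity of Good (1953). Its right side is the mean empirical error with the argument of $\psi$ shifted by one. It applies to the filters $\min(1,x/t)$ and $1-e^{-x/t}$ for $t>0$, and to $x/(x+t)$ for $t>1$.

The bound (10) is nonincreasing in $d$, as the true error is. It concerns the total error and not the excess over the best subspace.

### 4.3 Recentered Case

Take for $k$ the kernel centered at the true mean, rescaled so that $k(x,x)\le1$. The empirically centered Gram matrix is the compression of its Gram matrix to a hyperplane. Its eigenvalues therefore satisfy $s_{j+1}\le\bar s_j\le s_j$. Consequently (5) and Theorem 4.1(ii) hold for the $\bar s_j$, and for $\ell<h$ Theorem 4.1(iii) holds with $\bar s_{h-\ell}$ on the left.

## 5 Conclusion and Discussion

**Comparison with Previous Work.** Koltchinskii and Giné (2000), Braun (2006) and the two papers cited in the introduction bound the distance between the Gram spectrum and the operator spectrum. Rudi, Canas and Rosasco (2013) and Reiß and Wahl (2020) improve the bounds on the reconstruction error. These works give rates of convergence and do not identify an extremal kernel.

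The closest results are the Laplace transform bounds of Ahlswede and Winter (2002), Oliveira (2010) and Tropp (2012). They were extended to interior eigenvalues by Gittens and Tropp (2011), whose compression argument we use. Dimension-free forms are due to Minsker (2017) and Martinez-Taboada and Ramdas (2026), among others. These results cover more general summands than ours, but rely on the exponential function. For even moments of Gaussian matrix series, the extremality of the commutative case goes back to Buchholz (2001). To our knowledge, a comparison over the whole class $\mathcal F$ is new even for flat spectra, as are the matrix tail bounds with binomial right-hand sides.

Several ingredients have precedents.

- Bounding a divided difference by endpoint derivatives underlies the mean value trace inequality of Mackey et al. (2014).
- The induction in Theorem 3.1 is that of Ahlswede and Winter.
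- Reversing the sample size is classical for sampling without replacement (Serfling, 1974).
- The use of $(x-t)_+^3$ and the constant $c_0$ come from Eaton (1974) and Pinelis (1998).
- The condition $f''''\ge0$ also governs the comparison of classical and free convolution (Heinävaara, 2026).

**Open issues.** We conjecture that Theorem 3.2 holds with $c=0$ for every spectrum. The remainder in our proof comes from the corrections needed to keep $T_Nf$ in $\mathcal F_0$. It would also be useful to extend Theorem 3.3 to independent summands with different laws. Finally, we do not know the exact worst kernel for partial sums at a given spectrum and sample size.

## A Additional proofs

### A.1 Proof of Theorem 3.2

By Lemma 2.1 we may assume (P). Put

$$J_N(g)=\mathbb E\operatorname{tr}g(S_N)-\sum_j\mathbb Eg(\mathrm{Bin}(N,\lambda_j)).$$

This linear functional depends only on the values of $g$ on $[0,N]$. It has three properties.

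**(a)** $J_{N-1}(g)\le J_N(T_Ng)$ for $g\in\mathcal F_0$. This follows from (3) and (4).

**(b)** $J_N$ vanishes on $x$, $x^2$ and $x^3$. Indeed, by idempotence and cyclicity, a product of at most three $A_i$ with $q$ distinct indices has expected trace $\operatorname{tr}C^q$. The Bernoulli expansion gives the same value.

**(c)** If $|g(x)|\le a\min(1,x)$ on $[0,N]$, then $|J_N(g)|\le2aD_N$. Indeed, in an eigenbasis $(e_j)$ of $C$, concavity gives $\mathbb E\langle e_j,\min(1,S_N)e_j\rangle\le\min(1,N\lambda_j)$. The binomial terms obey the same bound.

Write $\omega=\omega(f)$. On $[0,n]$, $f$ is the sum of a cubic polynomial vanishing at $0$ and

$$\frac16\int_{[0,n)}(x-s)_+^3\,f''''(ds).$$

For $n\le5$ this integral is at most $c\,\omega\min(1,x)$, so (b) and (c) prove the theorem. Assume now $n\ge6$. Let $f_n$ be the function defined on all of $\mathbb R$ by this same sum.

We construct $f_N\in\mathcal F_0$ for $N>n$, with $\mu_N=f_N''''$ carried by $[0,N)$. Write $\omega_N=\max_{l\in\mathbb Z}\mu_N([l,l+1))$, so that $\omega_n=\omega$.

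**Step 1: restoring positivity.** Fix $N\ge n+1\ge7$ and put $\mu=\mu_{N-1}$. Let $\tau_i\mu$ be the translate of $\mu$ by $i$, and let $\nu$ be Lebesgue measure on $[0,1]$. By Leibniz's rule,

$$(T_Nf_{N-1})''''=\Big(1-\frac xN\Big)\mu+\frac xN\,\tau_1\mu-\frac4N\,\nu*\mu. \tag{12}$$

We replace the negative last term by a quadrature rule. Let

$$\rho=\frac{13\delta_0+13\delta_1-\delta_{-1}-\delta_2}{24},\qquad
Q\mu=\begin{cases}\mu&\text{on }[0,3),\\ \rho*\mu&\text{on }[3,N-3),\\ \tau_1\mu&\text{on }[N-3,N),\end{cases}$$

and define, on $[0,N)$,

$$\mu_N=\Big(1-\frac xN\Big)\mu+\frac xN\,\tau_1\mu-\frac4N\,Q\mu. \tag{13}$$

This is a combination of $\tau_{-1}\mu,\ \mu,\ \tau_1\mu,\ \tau_2\mu$ with coefficients depending on $x$. All coefficients are nonnegative:

- on $[0,3)$ we have $N-x\ge4$;
- on $[3,N-3)$ both $x$ and $N-x$ exceed $13/6$;
- on $[N-3,N)$ we have $x\ge4$.

So $\mu_N\ge0$. On a cell $[l,l+1)$, the suprema of the coefficients add up to

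$$\Big(1-\frac lN\Big)+\frac{l+1}N-\frac4N=1-\frac3N .$$

By induction,

$$\omega_N\le\omega\,\frac{(n)_3}{(N)_3}\le\omega\Big(\frac nN\Big)^3. \tag{14}$$

**Step 2: the correction is bounded.** The moments of orders $0,1,2,3$ of both $\rho$ and $\nu$ are $1,\frac12,\frac13,\frac14$. Hence

$$\kappa(x)=\frac16\int(x-s)_+^3\,(\nu-\rho)(ds)$$

is a $C^2$ function supported in $[-1,2]$, with $\kappa''''=\nu-\rho$. Put $\eta=\rho*\mu-Q\mu$ on $[0,N)$, and

$$e(x)=(\kappa*\mu)(x)+\frac16\int_{[0,3)}(s-x)_+^3\,\eta(ds)+\frac16\int_{[N-3,N)}(x-s)_+^3\,\eta(ds).$$

Then $e''''=\nu*\mu-Q\mu$ on $(0,N)$. For $x\in[0,N]$, each of the three terms integrates a bounded function over a bounded number of cells, and so does its derivative. Thus $|e|+|e'|\le c\,\omega_{N-1}$ on $[0,N]$.

Define

$$f_N=T_Nf_{N-1}+\frac4N\,(e-e(0))\quad\text{on }[0,N].$$

By (12) and (13), $f_N''''=\mu_N$ on $(0,N)$. Extend $f_N$ to $\mathbb R$ with fourth derivative $\mu_N$. Then $f_N\in\mathcal F_0$, and

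$$|f_N(x)-T_Nf_{N-1}(x)|\le\frac{c\,\omega_{N-1}}N\min(1,x)\qquad(0\le x\le N).$$

**Step 3: summing the corrections.** We have $D_N\le(N/n)D_n$. So (a) and (c) give

$$J_{N-1}(f_{N-1})\le J_N(f_N)+c\,\omega_{N-1}D_n/n .$$

By (14), $\sum_{N\ge n}\omega_N/n\le2\omega$. Therefore, for every $L>n$,

$$J_n(f)\le J_L(f_L)+c\,\omega D_n. \tag{15}$$

**Step 4: the limit.** It remains to show that $J_L(f_L)\to0$, with $n$ and $f$ fixed.

Let $M_N$ be the total mass of $\mu_N$. The total mass of $Q\mu$ is the integral against $\mu$ of a bounded function that equals $1$ on $[4,N-5)$. It thus differs from $M_{N-1}$ by at most $c\,\omega_{N-1}$. The first two terms of (13) have total mass $(1+1/N)M_{N-1}$. Hence

$$M_N\le(1-3/N)M_{N-1}+c\,\omega_{N-1}/N .$$

Multiplying by $(N)_3$ and using (14), we get $(N)_3M_N\le(N-1)_3M_{N-1}+O(1/N)$. So $M_L=O(L^{-3}\log L)$.

By (b), $J_L(f_L)=J_L(q)$, where $q(x)=\frac16\int(x-s)_+^3\,\mu_L(ds)$. Since $0\le q'(x)\le M_Lx^2/2$,

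$$|q(Lu)-q(Lv)|\le L^3M_L\,(u+v)\,|u-v|\qquad(u,v\in[0,1]).$$

Let $u_j$ denote either the ordered eigenvalues of $S_L/L$ or the variables $\mathrm{Bin}(L,\lambda_j)/L$. In both cases,

$$\mathbb E\sum_ju_j^2\le\operatorname{tr}C,\qquad\mathbb E\sum_j(u_j-\lambda_j)^2\le\frac{\operatorname{tr}C}L .$$

In the operator case the second bound uses the Hoffman–Wielandt inequality $\sum_j(u_j-\lambda_j)^2\le\|S_L/L-C\|_{\mathrm{HS}}^2$. By the Cauchy–Schwarz inequality, each of the two terms of $J_L(q)$ lies within $2L^{5/2}M_L\operatorname{tr}C$ of $\sum_jq(L\lambda_j)$. Thus $J_L(f_L)=O(L^{-1/2}\log L)$, and (15) completes the proof. □

### A.2 Proof of Proposition 3.4

Let $x>y>0$ with $x+y\le1$, and let $\varepsilon$ be a random sign. In $\mathbb R^3$, take

$$\varphi=\frac{\sqrt x\,e_1+\varepsilon\sqrt y\,e_2}{\sqrt{x+y}}\ \text{ with probability }x+y,\qquad\varphi=e_3\ \text{ otherwise}.$$

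Then $C=\operatorname{diag}(x,y,1-x-y)$. The third direction contributes equally to both sides of (1). With $v=xy/(x+y)$, the variances of $\varphi_1^2$, $\varphi_2^2$ and $\varphi_1\varphi_2$ are respectively $x(1-x)-v$, $y(1-y)-v$ and $v$.

Suppose that $F$ is bounded, and $C^2$ near $x$ and $y$. The second derivative of $\operatorname{tr}F$ at $\operatorname{diag}(x,y)$ in a direction $E$ is

$$F''(x)E_{11}^2+F''(y)E_{22}^2+2F'[x,y]E_{12}^2 .$$

Deviations of $S_n/n$ of fixed size are exponentially unlikely, so Taylor's formula gives

$$n\Big(\mathbb E\sum_jF(s_j/n)-\sum_j\mathbb EF(B_j/n)\Big)\longrightarrow v\Big(F'[x,y]-\frac{F''(x)+F''(y)}2\Big). \tag{16}$$

(i) The continuous function $F''$ is not convex on $(0,1/2)$. So it lies strictly above its chord on the interior of some interval $[y,x]\subset(0,1/2)$. The limit (16) is then positive.

(ii) Fix a shift $a\ge0$, and choose $\gamma$ with $(r-1)/2<\gamma<1$. Take $x=\frac12+\delta$, $y=\frac12-\delta$, $\tau=x-2\delta\gamma$ and $F(u)=(u-\tau)_+^r$. Replacing $B_j$ by $B_j+a$ subtracts $aF'(x)$ from (16). The limit becomes

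$$r(x-\tau)^{r-2}\Big[v\Big(\gamma-\frac{r-1}2\Big)-2a\delta\gamma\Big],$$

which is positive for small $\delta$. So the inequality fails at $t=n\tau$ for all large $n$. □

## B From Cubic Moments to Binomial Tails

Let $B\sim\mathrm{Bin}(n,p)$ with $0<p<1$, and let $G(j)=\mathbb P(B\ge j)$. The following lemma is a special case of a result of Pinelis (1998).

**Lemma B.1.** *Suppose that $\theta>0$ and $G(j)\le G(b)e^{-\theta(j-b)}$ for all integers $j$. Then $u=b-3/\theta$ satisfies*

$$\mathbb E(B-u)_+^3\le c_0\,(b-u)^3\,G(b).$$

*Proof.* The hypothesis extends from integers to real arguments. Hence

$$\mathbb E(B-u)_+^3=\int_u^\infty3(y-u)^2\,\mathbb P(B\ge y)\,dy\le6e^3\theta^{-3}G(b).\qquad\square$$

The binomial tail is log-concave on the integers. So the hypothesis holds with $\theta=\log(G(b-1)/G(b))$ for $1\le b\le n$, and with $\theta=\log(G(b)/G(b+1))$ for $0\le b<n$.

*Proof of Theorem 4.1.* (i) We may assume $0<p<1$ and $1\le b\le n$, the other cases being trivial. Take $u$ from Lemma B.1. By Markov's inequality and Theorem 3.1,

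$$(b-u)^3\,\mathbb P(s_1\ge b)\le m\,\mathbb E(B-u)_+^3\le c_0\,m\,(b-u)^3G(b).$$

(ii) Put $p=\lambda_{h+1}$. We may assume $b\le n-2$, since otherwise the event is empty. For $j\ge b\ge np$, we have $\mathbb P(B=j+1)\le\frac{np}{b+1}\mathbb P(B=j)$. Since $b\ge4$, it follows that

$$\theta=\log\frac{G(b)}{G(b+1)}\ge\log\frac{b+1}{np}\ge\frac{b+1-np}{b+1}\ge\frac5{b+1}\ge\frac3{b-1}.$$

Thus $u=b-3/\theta\ge1$.

Compress the $A_i$ to $V_h^\perp$. By interlacing, if $s_{h+\ell}\ge b+2$, the compressed sum has at least $\ell$ eigenvalues that are at least $b+2$. Inequality (5) at $t=u+2\ge3$ gives

$$\ell\,(b-u)^3\,\mathbb P(s_{h+\ell}\ge b+2)\le\sum_{j>h}\mathbb E(B_j-u)_+^3 .$$

The function $\lambda\mapsto\mathbb E(\mathrm{Bin}(n,\lambda)-u)_+^3$ is convex, being the Bernstein polynomial of a convex function, and it vanishes at $0$. So the right side is at most $r_h\,\mathbb E(B-u)_+^3$. Lemma B.1 concludes.

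(iii) The case $\lambda_h=1$ is trivial. Otherwise, use the operators $A_i'$ from Step 5 of the proof of Theorem 3.3. Their mean has largest eigenvalue $1-\lambda_h$, and the ratio of its trace to that eigenvalue is at most $h$. If $s_{h+1-\ell}\le b-2$, the $\ell$-th largest eigenvalue of $\sum_iA_i'$ is at least $n-b+2$. Apply (ii) to the $A_i'$, with no compression and with $n-b$ in place of $b$. □
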